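# Stella: Stable Robust Principal Component Analysis with Optimal Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned approaches to robust PCA seek a single function, cheap to store and insensitive to noise, that splits every covariance matrix into a low rank part and a remainder of nearly minimal $\ell_1$-norm. We determine how well this can be done. We construct Stella, a map from $n\times n$ positive semidefinite matrices to those of rank at most $k$, whose Lipschitz constant in the entrywise $\ell_1$-norm is polynomial in $k/\varepsilon$ and independent of $n$. On every input, its error is at most $k+2$ times the optimum, and at most $k+1+\varepsilon$ times that of the best decomposition with a positive semidefinite remainder. No continuous map achieves a factor below $k+1$. The same map is optimal up to $1+\varepsilon$ whenever rank $k$ fits the input much better than rank $k-1$. Stella runs in deterministic polynomial time, and ReLU networks of polynomial size with a spectral readout reproduce it to exponentially small error.

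## 1 Introduction

*Robust principal component analysis* (RPCA) splits a matrix $M$ into a low rank matrix $L$ and a matrix of outliers $M-L$. Let $P_n$ be the cone of symmetric positive semidefinite $n\times n$ matrices, let $P_{k,n}\subset P_n$ consist of those of rank at most $k$, and let $\|A\|_1=\sum_{i,j}|A_{ij}|$. For covariance matrices, a natural formulation is
$$\operatorname{opt}_k(M)=\min_{L\in P_{k,n}}\|M-L\|_1. \tag{1}$$

Herrera et al. (2023) proposed to solve (1) with one neural network, called Denise. They asked for a procedure that applies to all inputs, is fast to evaluate, and reacts mildly to noise. They proved that a measurable minimizer of (1) is continuous, and hence approximable, on a compact set of large probability. This bounds neither the depth nor the sensitivity of the network, and it says nothing outside that set.

Exact minimizers jump, as $M=\operatorname{diag}(1,1+t)$ with $k=1$ shows at $t=0$. Stability therefore costs accuracy, which raises three questions. How much accuracy is lost? Must the sensitivity grow with the dimension? Can the function be stored in a small network?

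We answer all three, with no assumption of incoherence, sparsity or randomness. The price of continuity lies between $k+1$ and $k+2$. It is exactly $k+1$ when the outlier matrix is also positive semidefinite, as in the model of Herrera et al. At this price one also gets a dimension-free Lipschitz constant, a polynomial time algorithm and a network of polynomial size. When the $k$-th component stands well above the remainder, the factor drops to $1+\varepsilon$.

## 2 Related Work

The closest works are Herrera et al. (2023) and Baes et al. (2019), which treat (1) with neural networks. Principal component pursuit (Candès et al., 2011) and unrolled networks (Cai et al., 2021) recover an incoherent low rank matrix from sparse corruptions. Their guarantees do not cover arbitrary inputs.

For general matrices, $\ell_1$ low rank approximation is NP-hard (Gillis & Vavasis, 2018). With output rank $k$, randomized polynomial time algorithms achieve the ratios $\operatorname{poly}(k)\log n$ (Song et al., 2017) and $\operatorname{poly}(k)$ (Mahankali & Woodruff, 2021). The ratio $k+1$ is known in time $n^{O(k)}$ (Chierichetti et al., 2017), and $1+\varepsilon$ in time $n^{\operatorname{poly}(k/\varepsilon)}$ (Ban et al., 2019). None of these results provides stability.

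Kainen et al. (1999) and Cohen et al. (2022) study continuity and Lipschitz stability in nonlinear approximation, and Kumabe & Yoshida (2023) study Lipschitz algorithms on graphs. For low rank approximation in Hilbert space, Franco (2024) treats measurable and continuous minimizers, and Woodruff & Zhou (2026) bound the movement of the solution along a stream. We know of no earlier retraction onto $P_{k,n}$ with a dimension-free $\ell_1$ Lipschitz constant, even an inefficient one.

Several of our ingredients have precedents. The weights (2) are a ridge version of sensitivities (Langberg & Schulman, 2010; Cohen et al., 2017), and they yield an inequality of the type of Doeblin & Fortet (1937). Shrinking by a trailing eigenvalue appears in Liberty (2013). Trace penalties weighted by an inverse matrix come from the log-det heuristic of Fazel et al. (2003). Anderson et al. (2026) use Auerbach bases to localize an optimum near a coarse solution. Our passage from algorithms to networks follows the median construction of Fearnley et al. (2021).

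## 3 Stella

Stella stands for **st**abl**e** **l**ow rank $\boldsymbol\ell_1$ **a**pproximation. It is modelled on the convex program
$$\min_{L\succeq0}\ \|M-L\|_1+\tau\operatorname{tr}(M^{-1}L).$$
The penalty charges at most $k\tau$ to a matrix $L\preceq M$ of rank $k$, and it suppresses all further rank once $\tau$ exceeds $\operatorname{opt}_k(M)$. This explains the factor $k+1$. The steps below make the idea stable.

Fix $1\le k<n$ and a rational $0<\varepsilon\le1$. The parameters $\Lambda,\ 1/\delta,\ \rho,\ 1/a,\ J$ are chosen in this order in Section 5. Each is bounded by a polynomial in $k/\varepsilon$.

### 3.1 A Coarse Decomposition

For $M\in P_n$ and a scale $s>0$, set
$$p_i=\max\{(My)_i:\ s\|y\|_\infty+\|My\|_1\le1\},\qquad D=s\operatorname{diag}(p_i+\tfrac1n),\qquad \pi_i=\frac{D_{ii}}{\operatorname{tr}D}. \tag{2}$$
The matrix $T=D^{-1}M$ is self-adjoint on $L^2(\pi)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. Define
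$$\theta=\max\{2,\lambda_{k+1}\},\qquad H(M,s)=D\,(T-\theta)_+ .$$
Then $H(M,s)\in P_{k,n}$ and $H(M,s)\preceq M$. The scale is selected by
$$\sigma(M)=4\sup_{s\in2^{\mathbb Z}}\min\big\{\Lambda s,\ (\|M-H(M,s)\|_1-\Lambda s)_+\big\}. \tag{3}$$
The coarse decomposition is $R_0(M)=H(M,\sigma(M))$, with $R_0(M)=M$ if $\sigma(M)=0$.

### 3.2 A Weighted Convex Program

Let $s=\sigma(M)>0$ and $H=H(M,s)$. Let $\Gamma(A)$ denote the diagonal matrix of the absolute row sums of $A$. We extract the large entries of the remainder and move their mass to the diagonal:
$$S_{ij}=\operatorname{sign}(M-H)_{ij}\,\big(|M-H|_{ij}-\rho s\pi_i\pi_j\big)_+,\qquad \Delta=\Gamma(S)+\delta s\operatorname{diag}(\pi),\qquad G=M-S+\Delta .$$
With $c_{ij}=\Delta_{ii}\Delta_{jj}/\operatorname{tr}\Delta$ and $X_0=H+a\Delta$, put
$$\Phi(X)=\sum_{i,j}\Big[\sqrt{(M-X)_{ij}^2+a^2c_{ij}^2}+\frac{a\,(X-X_0)_{ij}^2}{2c_{ij}}\Big],$$
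$$X_\tau=\operatorname*{argmin}_{X\succ0}\ \Phi(X)+\tau\big(\operatorname{tr}(G^{-1}X)-a\log\det X\big). \tag{4}$$
The objective is strongly convex and infinite at the boundary, so $X_\tau$ exists and is unique.

### 3.3 Selecting the Penalty

For $0\le j\le J$, let $r_j=\delta+j(2-\delta)/J$ and
$$\chi_j=\min\big\{s,\ (\sigma(X_{r_js})/\delta-s)_+\big\},\qquad \tau^\star=\max\big\{\delta s,\ \max_j r_j\chi_j\big\}. \tag{5}$$
Thus $\tau^\star$ is a continuous substitute for the last penalty at which $X_\tau$ is far from rank $k$. Stella returns
$$R(M)=R_0(X_{\tau^\star}),$$
and $R(M)=M$ if $\sigma(M)=0$.

## 4 Theoretical Guarantees for Stella

We state the results here and prove them in Section 5.

### 4.1 Notation

We abbreviate $\operatorname{opt}=\operatorname{opt}_k$, and we write $\operatorname{opt}^+(M)$ for the minimum in (1) under the extra constraint $M-L\in P_n$. We write $A_i$ for the $i$-th row of $A$, $\|A\|_\infty$ for its largest absolute entry, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\circ$ for the entrywise product. For a probability vector $q$, let $\|y\|_q^2=\sum_iq_iy_i^2$.

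### 4.2 A Stable Solution Operator

**Theorem 4.1.** *There is an absolute constant $C$ such that, with $K=(2k/\varepsilon)^C$, the map $R:P_n\to P_{k,n}$ has the following properties.*

1. *For all $M,M'\in P_n$, $\ \|R(M)-R(M')\|_1\le K\|M-M'\|_1$.*
2. *For all $M\in P_n$,*
$$\|M-R(M)\|_1\le\min\big\{(k+2)\operatorname{opt}(M),\ (k+1+\varepsilon)\operatorname{opt}^+(M)\big\}.$$
3. *If $\operatorname{opt}_{k-1}(M)\ge K\operatorname{opt}_k(M)$, then $\|M-R(M)\|_1\le(1+\varepsilon)\operatorname{opt}(M)$.*
4. *For rational $M$, a deterministic algorithm computes $R(M)$ to accuracy $\xi$ in time polynomial in the input length, $1/\varepsilon$ and $\log(1/\xi)$.*

### 4.3 The Price of Continuity

The ratio cannot be improved, even with unlimited computation and no bound on the modulus of continuity.

**Theorem 4.2.** *For every continuous $F:P_n\to P_{k,n}$ there is an $M\in P_n$ with $\operatorname{tr}M=1$ and*
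$$\|M-F(M)\|_1\ge\max\{(k+1)\operatorname{opt}^+(M),\ 1/k\}.$$

**Corollary 4.3.** *For all $1\le k<n$, the infimum of the approximation ratios of continuous maps $P_n\to P_{k,n}$ is exactly $k+1$ relative to $\operatorname{opt}^+$. Relative to $\operatorname{opt}$, it lies in $[k+1,k+2]$. Every retraction of $P_n$ onto $P_{k,n}$ has Lipschitz constant at least $k$.*

### 4.4 Approximation by Networks of Polynomial Size

The readout $UU^\top$ of Denise cannot give a guarantee on all inputs. Indeed, if $U:P_n\to\mathbb R^{n\times k}$ is continuous, the odd map $u\mapsto U(uu^\top)^\top u$ vanishes at a unit vector by the Borsuk–Ulam theorem. At $M=uu^\top$ the error is then at least $1$, although $\operatorname{opt}(M)=0$. We use instead the readout
$$\Pi(A)=\big(A-\lambda_{k+1}(A)_+I\big)_+\in P_{k,n}$$
on symmetric matrices.

**Theorem 4.4.** *For $0<\xi<1$ there is a ReLU network $f$ of size polynomial in $n$, $1/\varepsilon$ and $\log(1/\xi)$ such that $\|\Pi(f(M))-R(M)\|_1\le\xi$ for all $M\in P_n$ with $\|M\|_\infty\le1$.*

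In particular, one network satisfies parts 1–3 of Theorem 4.1 on all correlation matrices, up to an additive error $2\xi$.

## 5 Proofs

We use three elementary facts.

**(F1)** For symmetric $A$ and positive diagonal $D$, we have $\pm A\preceq\Gamma(A)$. By Cauchy–Schwarz,
$$\|A\|_1\le\operatorname{tr}D\,\|D^{-1/2}AD^{-1/2}\|_F,\qquad \|D^{1/2}AD^{1/2}\|_F\le\operatorname{tr}D\,\|A\|_\infty .$$

**(F2)** Every $r$-dimensional subspace of $\mathbb R^n$ has weights $w_i\ge0$ with $\sum_iw_i\le r$ and $|z_i|\le w_i\|z\|_1$ on the subspace. To see this, take an Auerbach basis $u_1,\dots,u_r$ for $\|\cdot\|_1$, whose vectors and coordinate functionals have norm one, and set $w=\sum_j|u_j|$.

**(F3)** Suppose that $\|M-F(M)\|_1\le K\operatorname{opt}(M)$ on $P_n$ and that $F$ is $K$-Lipschitz on every segment avoiding $P_{k,n}$. Then $F$ is $(2K+1)$-Lipschitz. Indeed, if $[M,M']$ meets $P_{k,n}$, then $\operatorname{opt}(M)$ and $\operatorname{opt}(M')$ are at most $\|M-M'\|_1$.

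A *path* is a Lipschitz curve of inputs $(M,s)$ or $(M,s,\tau)$ with $\ell_1$-speed at most one. The matrices $D,H,S,\Delta,G,X_\tau$ are locally Lipschitz in these inputs, with constants that may depend on $n$. For $D$ this follows from (8) below, and for $X_\tau$ from the implicit function theorem. It therefore suffices to bound derivatives at almost every time. These matrices are also homogeneous of degree one in the inputs, so we may normalize the scale at the time considered.

### 5.1 Proof of Stability of the Coarse Decomposition

**Lemma 5.1.** *There is an absolute constant $C_0$ such that, for $\alpha\ge1$ and $\Lambda_\alpha=(2k\alpha)^{C_0}$, the following hold for $H=H(M,s)$ whenever $\operatorname{opt}(M)\le\alpha s$.*

- *(a) $\|(M-H)_i\|_1\le\Lambda_\alpha s\pi_i$ for all $i$.*
- *(b) $|z_i|\le\Lambda_\alpha\pi_i\|z\|_1$ for all $z$ in the range of $H$.*
- *(c) $\|\dot D\|_1+\|\dot H\|_1\le\Lambda_\alpha$ along any path on which $\operatorname{opt}(M)\le\alpha s$.*

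*Proof.* Let $L$ be optimal in (1), let $E=M-L$, and apply (F2) to the range of $L$. Then
$$|(My)_i|\le w_i\big(\|My\|_1+\alpha s\|y\|_\infty\big)+\|E_i\|_1\|y\|_\infty .$$
Hence $p_i\le\alpha w_i+\|E_i\|_1/s$, and $\kappa:=\operatorname{tr}D/s$ lies in $[1,3k\alpha]$. The definition of $p_i$ gives
$$\|Ty\|_\infty\le\|y\|_\infty+\|My\|_1/s\le\|y\|_\infty+\kappa\|Ty\|_\pi. \tag{6}$$
Let $V$ be the span of the eigenvectors of $T$ with eigenvalue at least $2$. For $f\in V$, apply (6) to $y=T^{-1}f,T^{-2}f,\dots$ and sum. This yields
$$\|f\|_\infty\le2\kappa\|f\|_\pi\qquad(f\in V). \tag{7}$$
If $\lambda_{k+1}\ge2$, the span of the top $k+1$ eigenvectors contains an $f$ with $\|f\|_\pi=1$ and $Lf=0$. Then $\kappa s\lambda_{k+1}\le f^\top Mf=f^\top Ef\le4\kappa^2\alpha s$. In all cases, $\theta\le4\kappa\alpha$.

Let $P$ be the spectral projection of $T$ for the eigenvalues above $\theta$, and let $Q=I-P$. By (7), their norms on $\ell_\infty$ are at most $2\kappa$ and $3\kappa$. By (6), $T_\theta:=\theta P+TQ$ has norm at most $2\kappa\theta+3\kappa+\kappa\theta\le5\kappa\theta$ on $\ell_\infty$. Since $M-H=DT_\theta$, this proves (a).

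For $f\in V$, combine (7) with $\|f\|_\pi^2\le\|f\|_\infty\sum_i\pi_i|f_i|$ to get $\|f\|_\infty\le4\kappa^2\sum_i\pi_i|f_i|$. The range of $H$ lies in $DV$, so (b) follows.

For (c), let $e=\|M'-M\|_1+|s'-s|<s$. Comparing numerators and denominators in $p_i=\sup_y|(My)_i|/(s\|y\|_\infty+\|My\|_1)$ gives
$$p_i'\le\frac{p_i+\|(M'-M)_i\|_1/s}{1-e/s}. \tag{8}$$
Thus $|\dot p_i|\le(\|\dot M_i\|_1+p_i)/s$ and $\|\dot D\|_1\le2\kappa$.

Normalize $\operatorname{tr}D=1$. If $\theta=2$, then $\theta$ is at its minimum and $\dot\theta=0$. Otherwise, first order perturbation theory gives $\dot\theta=\phi^\top(\dot M-\theta\dot D)\phi$ for some eigenvector $\phi\in V$ with $\|\phi\|_\pi=1$. By (7), $|\dot\theta|\le4\kappa^2(1+2\kappa\theta)$. So for $B=M-\theta D$, the norm $\|\dot B\|_1$ is polynomially bounded in $k\alpha$.

Let $(\phi_j)$ be an orthonormal eigenbasis of $T$, and let $\lambda_i>\theta$. Differentiate the identity $HD^{-1}(B-H)=0$ and multiply by $\phi_i^\top$ and $\phi_j$. With $\lambda_j'=\min\{\lambda_j,\theta\}$, we obtain
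$$\phi_i^\top\dot H\phi_j=\frac{\lambda_i-\theta}{\lambda_i-\lambda_j'}\ \phi_i^\top\big(\dot B+(\theta-\lambda_j')\dot D\big)\phi_j .$$
Equivalently,
$$\phi_i^\top\dot Hy=\phi_i^\top\big(\dot B+\dot D(\theta-T_\theta)\big)v,\qquad v=(\lambda_i-\theta)(\lambda_i-T_\theta)^{-1}y .$$
Let $\|y\|_\infty\le1$. Then $\|v\|_\pi\le1$, $Pv=Py$, and $\lambda_iQv=TQv+(\lambda_i-\theta)Qy$. By (6),
$$\lambda_i\|Qv\|_\infty\le\|Qv\|_\infty+\kappa\theta+3\kappa(\lambda_i-\theta).$$
As $\lambda_i\ge2$, we get $\|Qv\|_\infty\le6\kappa$ and $\|v\|_\infty\le8\kappa$. Hence $\|\dot H\phi_i\|_1$ is polynomially bounded, however large $\lambda_i$ is.

Finally, $Q^\top\dot HQ=0$, because $H\succeq0$ along the path and $HQ=0$ at the time considered. So $\dot H=P^\top\dot H+Q^\top\dot HP$. Here $P^\top=\sum_{\lambda_i>\theta}D\phi_i\phi_i^\top$ has at most $k$ terms, and $\|D\phi_i\|_1\le1$. Therefore $\|\dot H\|_1\le(1+3\kappa)\,k\max_{\lambda_i>\theta}\|\dot H\phi_i\|_1$. ∎

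We fix $\Lambda=\Lambda_1$.

**Lemma 5.2.** *We have $\operatorname{opt}\le\sigma\le4\Lambda\operatorname{opt}$ and $\|M-R_0(M)\|_1\le\Lambda\sigma(M)$. Both $\sigma$ and $R_0$ are Lipschitz on $P_n$, with constants polynomial in $k$.*

*Proof.* The term of (3) at scale $s$ vanishes if $s\ge\operatorname{opt}(M)$, by Lemma 5.1(a). It equals $\Lambda s$ if $2\Lambda s\le\operatorname{opt}(M)$. This gives both bounds on $\sigma$.

The same term is constant on the open set $\{\operatorname{opt}>2\Lambda s\}$ and locally $(1+\Lambda_{3\Lambda})$-Lipschitz on $\{\operatorname{opt}<3\Lambda s\}$. So all terms are Lipschitz with one constant, and so is their supremum. The claims about $R_0$ follow from Lemma 5.1 with $\alpha=1$ and (F3). ∎

### 5.2 Proof of the Estimates for the Weight Matrix

Set
$$\delta=\frac{\varepsilon}{8(k+1)\Lambda(8k+3\Lambda)},\qquad m=\frac{132k^3\Lambda^2}{\delta},\qquad\rho=2\Lambda m^2 .$$
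In Sections 5.2–5.4, $(M,s,\tau)$ is any triple with
$$0<\operatorname{opt}(M)\le s\le4\Lambda\operatorname{opt}(M),\qquad\delta s\le\tau\le2s. \tag{9}$$
We first find a nearly optimal solution in an entrywise box around $H$.

**Lemma 5.3.** *There is an $L^\circ\in P_{k,n}$ with $|L^\circ-H|_{ij}\le\rho s\pi_i\pi_j$ and*
$$\|S\|_1+\|M-S-L^\circ\|_1=\|M-L^\circ\|_1\le\operatorname{opt}(M)+\delta s .$$

*Proof.* Let $L$ be optimal and $W=L-H$. Then $W$ has rank at most $2k$ and $\|W\|_1\le2\Lambda s$. Applying (F2) to its columns and then to its rows gives $|W_{ij}|\le2\Lambda s\,w_iw_j$ with $\sum_iw_i\le2k$.

The set $\mathcal I=\{i:w_i>m\pi_i\}$ has $\pi(\mathcal I)\le2k/m$. By Lemma 5.1(b), every $z$ in the range of $H$ has at most half of its $\ell_1$-mass on $\mathcal I$. So $|z_i|\le2\Lambda\pi_i\sum_{j\notin\mathcal I}|z_j|$. By Hahn–Banach, there is a matrix $Z$ with $ZH=H$ such that:

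- for $i\notin\mathcal I$, its $i$-th row is $e_i^\top$;
- for $i\in\mathcal I$, its $i$-th row has entries bounded by $2\Lambda\pi_i$.

Put $L^\circ=ZLZ^\top=H+ZWZ^\top$ and $w'_i=\sum_j|Z_{ij}|w_j$. Then $|L^\circ-H|_{ij}\le2\Lambda s\,w_i'w_j'$. On $\mathcal I$ we have $w_i'\le4k\Lambda\pi_i$. Hence $w'_i\le m\pi_i$ for all $i$, which gives the box constraint, and $\sum_iw_i'\le4k$.

The matrices $L^\circ$ and $L$ agree outside the rows and columns in $\mathcal I$, and
$$\sum_{i\in\mathcal I}\|(M-L^\circ)_i\|_1\le(\Lambda+32k^2\Lambda^2)\,s\,\pi(\mathcal I)\le\delta s/2 .$$
This proves the inequality. The equality holds because $M-S$ is the entrywise projection of $M$ onto the box. ∎

From now on, $A\lesssim B$ and $A=O(B)$ mean $|A|\le(2k/\varepsilon)^{C'}B$ for an absolute constant $C'$. Until the end of Section 5.3, these constants do not depend on $a\in(0,1]$.

Normalize $\operatorname{tr}\Delta=1$ and write $\Delta=\operatorname{diag}(q)$, so that $c_{ij}=q_iq_j$. Lemma 5.1(a) gives $\delta s\pi_i\le q_i\le2\Lambda s\pi_i$. Hence $s$, $\tau$, $q_i/\pi_i$ and their reciprocals are all $O(1)$. By (F1) and the definition of $S$,
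$$G\succeq M+\delta s\operatorname{diag}(\pi),\qquad G=\Delta+H+E\quad\text{with }|E_{ij}|\lesssim q_iq_j. \tag{10}$$
Lemma 5.1(b) gives
$$\|f\|_\infty\lesssim\|f\|_q\qquad\text{on }\mathcal V:=\Delta^{-1}\operatorname{range}(H). \tag{11}$$
For matrices we use the weighted norms
$$|A|_2=\|\Delta^{1/2}A\Delta^{1/2}\|_F\ \le\ |A|_{\rm row}=\max_i\|A_i\|_q\ \le\ \|A\|_\infty .$$
We write $\tilde A=\Delta^{-1/2}A\Delta^{-1/2}$, $\ x_L=\Delta^{-1}(L-H)\Delta^{-1}$ and $N_0=aX_0^{-1}=(\Delta+H/a)^{-1}$.

**Lemma 5.4.**

- *(a) $|G^{-1}-\Delta^{-1}|_{\rm row}\lesssim1$ and $|N_0-\Delta^{-1}|_{\rm row}\lesssim1$.*
- *(b) If $L\in P_{k,n}$, $L\preceq G$ and $\|M-L\|_1\lesssim1$, then $\langle G^{-1},L\rangle\le k$ and $|x_L|_2\lesssim1$.*

*Proof.* (a) Let $\|y\|_q\le1$ and $f=G^{-1}\Delta y$. By (10), $\|f\|_q\lesssim1$ and
$$(\Delta^{-1}-G^{-1})\Delta y=y-f=\Delta^{-1}Hf+\Delta^{-1}Ef .$$
The last term is $O(1)$ in $\ell_\infty$. So $\Delta^{-1}Hf$ is $O(1)$ in $L^2(q)$, and by (11) also in $\ell_\infty$. Taking the supremum over $y$ proves the first bound. The second follows in the same way, with $H/a$ in place of $H$ and $E=0$.

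(b) The matrix $G^{-1}L$ has at most $k$ nonzero eigenvalues, all in $[0,1]$. This gives the first claim.

For the second, let $W=G-L\succeq0$, so that $\|W\|_1\lesssim1$. On $\mathcal V$ we have $f^\top Wf\lesssim\|f\|_q^2$ by (11). The orthogonal complement of $\mathcal V$ in $L^2(q)$ is $\ker H$, where $f^\top Wf\le f^\top(\Delta+E)f\lesssim\|f\|_q^2$. Since $W\succeq0$, the operator norm of $\tilde W$ is $O(1)$. By (10), the same holds for $\tilde L-\tilde H$. This matrix has rank at most $2k$, and its Frobenius norm is $|x_L|_2$. ∎

### 5.3 Proof of the Error Bounds for the Convex Program

We fix $a=(2k/\varepsilon)^{-C_1}$, with $C_1$ so large that each of the finitely many terms $O(a)$ and $O(\sqrt a)$ in this subsection is at most $\delta s/(4\Lambda)$. Write
$$X=X_\tau,\qquad N=aX^{-1},\qquad x_{ij}=\frac{(X-X_0)_{ij}}{c_{ij}},\qquad Y_{ij}=\frac{(M-X)_{ij}}{\sqrt{(M-X)_{ij}^2+a^2c_{ij}^2}} .$$
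Then $\|Y\|_\infty\le1$, and the optimality condition for (4) is
$$Y=ax+\tau(G^{-1}-N). \tag{12}$$
Let $(\ell_j,u_j)$ be orthonormal eigenpairs of $\tilde X-aI$, in decreasing order. Set
$$g_j=u_j^\top\tilde G^{-1}u_j,\qquad\Xi_j=\ell_j\Big(g_j-\frac a{a+\ell_j}\Big).$$

**Lemma 5.5.** *The negative parts of the $\Xi_j$ sum to $O(a)$. For every $L\in P_n$,*
$$\Phi(X)\le\langle Y,M-L\rangle+\tau\Big(\langle G^{-1},L\rangle-\sum_j\Xi_j\Big)+2a+\frac a2|x_L|_2^2. \tag{13}$$

*Proof.* With $t=a+\ell_j>0$, we have
$$\Xi_j=tg_j+a^2/t-a-ag_j\ge-a(1-\sqrt{g_j})^2\ge-a(1-g_j)^2 .$$
Moreover, $\sum_j(1-g_j)^2\le|G^{-1}-\Delta^{-1}|_2^2\lesssim1$. This proves the first claim.

The definition of $Y$ gives $\Phi(X)\le\langle Y,M-X\rangle+a+\frac a2|x|_2^2$. Put $X'=X-a\Delta$. Then
$$\langle Y,M-X\rangle\le\langle Y,M-L\rangle+\langle Y,L-X'\rangle+a .$$
Insert (12) in the middle term. Since $L-X'=\Delta(x_L-x)\Delta$, we have $\langle ax,L-X'\rangle\le\frac a2(|x_L|_2^2-|x|_2^2)$. Also $\langle N,L\rangle\ge0$ and $\langle G^{-1}-N,X'\rangle=\sum_j\Xi_j$. Together these give (13). ∎

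For $L$ as in Lemma 5.4(b), inequality (13) implies
$$\Phi(X)\le\langle Y,M-L\rangle+k\tau+O(a). \tag{14}$$
The choice $L=H$ gives $\Phi(X)\lesssim1$. With (12) and Lemma 5.4(a), it follows that
$$|x|_2\lesssim a^{-1/2},\qquad|N-\Delta^{-1}|_2\lesssim1. \tag{15}$$

The next result says that at every penalty either the error or the rank is under control. Let
$$\beta=\min\Big\{\operatorname{opt}^+(M)+k\operatorname{opt}(M),\ \big(1+\sqrt{k^2+2k}\big)\operatorname{opt}(M)\Big\}.$$

**Proposition 5.6.** *For each $\tau\in[\delta s,2s]$, at least one of the following holds:*
$$\text{(A)}\quad\Phi(X_\tau)\le\beta+8k\delta s,\qquad\qquad\text{(B)}\quad\operatorname{opt}(X_\tau)\le\frac{\delta s}{4\Lambda}.$$
*Moreover, (A) holds at $\tau=\delta s$ and (B) holds at $\tau=2s$.*

*Proof.* Let $D_\circ=\Delta+\Gamma(M-S-L^\circ)$. By Lemma 5.3, its diagonal entries are $O(q_i)$, and
$$\omega:=\operatorname{tr}D_\circ=\|M-L^\circ\|_1+\delta s\le\operatorname{opt}(M)+2\delta s .$$
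Write $\hat A=D_\circ^{-1/2}AD_\circ^{-1/2}$ and $\check A=D_\circ^{1/2}AD_\circ^{1/2}$. By (F1), $\hat G-\hat L^\circ$ has operator norm at most $1$, and $\|\check Y\|_F\le\omega$. Define
$$\eta=\Big(\max\big\{v^\top\check Yv:\ v\in\ker\hat L^\circ,\ v^\top v=1\big\}\Big)_+\in[0,\omega].$$
We prove (A) if $\tau\le\eta+\delta s$ and (B) otherwise. Since $\eta+\delta s<2s$, this also settles the two endpoints.

*Case $\tau\le\eta+\delta s$.* A minimizer $L$ for $\operatorname{opt}^+(M)$ satisfies $L\preceq M\preceq G$ and $\|M-L\|_1\le\|M-H\|_1\lesssim1$. So (14) gives
$$\Phi(X)\le\operatorname{opt}^+(M)+k\operatorname{opt}(M)+(3k+1)\delta s .$$

For the other bound, write $\hat G$ in blocks $G_{ij}$ along $\operatorname{range}\hat L^\circ\oplus\ker\hat L^\circ$. Define $L$ by
$$\hat L=\begin{pmatrix}G_{11}&G_{12}\\G_{21}&Z\end{pmatrix},\qquad Z=G_{21}G_{11}^{-1}G_{12}\preceq G_{22}.$$
Then $L\in P_{k,n}$ and $L\preceq G$. Let $P$ be the orthogonal projection onto the range of $G_{21}$. Then $0\preceq Z\preceq PG_{22}P$, so $\|Z\|_F\le\|PG_{22}P\|_F$.

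Consequently, $\|\hat L-\hat L^\circ\|_F$ is at most the Frobenius norm of the compression of $\hat G-\hat L^\circ$ to $\operatorname{range}\hat L^\circ\oplus\operatorname{range}G_{21}$. This space has dimension at most $2k$, whence
$$\|\hat L-\hat L^\circ\|_F\le\sqrt{2k}.$$
By (F1), $\|M-L\|_1\lesssim1$, so (14) applies to $L$.

Let $v$ attain the maximum defining $\eta$. Then $\|\check Y-\eta vv^\top\|_F^2\le\omega^2-\eta^2$ and $v^\top(\hat L^\circ-\hat L)v\le0$. Hence
$$\langle Y,M-L\rangle\le\omega+\langle\check Y,\hat L^\circ-\hat L\rangle\le\omega+\sqrt{2k(\omega^2-\eta^2)} .$$
By Cauchy–Schwarz, $k\eta+\sqrt{2k(\omega^2-\eta^2)}\le\omega\sqrt{k^2+2k}$. So (14) gives
$$\Phi(X)\le\big(1+\sqrt{k^2+2k}\big)\operatorname{opt}(M)+(3k+5)\delta s,$$
and (A) holds.

*Case $\tau>\eta+\delta s$.* A unit vector $v\in\ker\hat L^\circ$ has $v^\top\hat Gv\le1$, and therefore $v^\top\hat G^{-1}v\ge1$. By (12) and (15),
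$$\tau\,v^\top\check Nv\ge\tau-\eta-O(\sqrt a)\ge\delta s/2 .$$
Thus $z^\top Nz\ge\frac\delta4z^\top D_\circ^{-1}z\ge\nu\,z^\top\Delta^{-1}z$ on a subspace of codimension at most $k$, for some $\nu\le1$ with $1/\nu\lesssim1$.

So at most $k$ of the eigenvalues $\nu_j=a/(a+\ell_j)$ of $\Delta^{1/2}N\Delta^{1/2}$ lie below $\nu$. By (15), $\sum_j(\nu_j-1)^2\lesssim1$. Now
$$\tilde X=aI+a\sum_j\big(\nu_j^{-1}-1\big)u_ju_j^\top .$$
The terms of the sum with $\nu_j<\nu$ form a matrix in $P_{k,n}$. The remaining terms together have Frobenius norm $O(a)$. Since $\|a\Delta\|_1=a$, (F1) gives $\operatorname{opt}(X)=O(a)$, and (B) holds. ∎

**Lemma 5.7.** *There is a $K_0\lesssim1$ such that $\operatorname{opt}_{k-1}(M)\ge K_0\operatorname{opt}(M)$ implies $\Phi(X_\tau)\le\operatorname{opt}(M)+3\delta s$ for all $\tau\in[\delta s,2s]$.*

*Proof.* Let $\mu=\lambda_k(\tilde H)$. Deleting this eigenvalue and using (F1) shows that $\operatorname{opt}_{k-1}(M)\le\Lambda s+\mu$. Choosing $K_0$ after $a$, we can therefore ensure that $\mu\ge a^{-2}$.

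By (10), (15) and Lemma 5.3, the matrices $\tilde G$, $\tilde L^\circ$ and $\tilde X-aI$ are within $O(a^{-1/2})$ of $\tilde H$ in operator norm. Let $(\ell,u)$ be one of the top $k$ eigenpairs of $\tilde L^\circ$ or of $\tilde X-aI$. Enlarging $K_0$ if necessary, Weyl's inequality gives $\ell\ge\mu/2$. The vector $r=\tilde Gu-\ell u$ has length $O(a^{-1/2})$, and $\tilde G^{-1}$ has operator norm $O(1)$. Hence
$$\ell\,u^\top\tilde G^{-1}u=1+\frac{r^\top\tilde G^{-1}r-u^\top r}{\ell}=1+O(a).$$
It follows that $\langle G^{-1},L^\circ\rangle\le k+O(a)$ and $\sum_j\Xi_j\ge k-O(a)$. Since $|x_{L^\circ}|_2\lesssim1$, inequality (13) gives $\Phi(X)\le\|M-L^\circ\|_1+O(a)$. Lemma 5.3 completes the proof. ∎

### 5.4 Proof of Stability of the Convex Program

Hidden constants may now include powers of $1/a$. Strong convexity alone gives stability in a weighted Euclidean norm. The next lemma upgrades this to $\ell_\infty$, and duality then gives $\ell_1$.

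**Lemma 5.8.** *Let $N_1,N_2\in P_n$ satisfy $|N_1-\Delta^{-1}|_{\rm row}\lesssim1$ and $|N_2-\Delta^{-1}|_2\lesssim1$. Let $b_{ij}\ge a$ and $0\le\gamma\lesssim1$, and suppose that*
$$b\circ w+\gamma N_1\Delta w\Delta N_2=f .$$
*Then $|w|_{\rm row}\lesssim|f|_{\rm row}$. If moreover $N_1=N_2$ and $w$ is symmetric, then $\|w\|_\infty\lesssim\|f\|_\infty$.*

*Proof.* The operators $U_i=N_i\Delta$ are self-adjoint and nonnegative on $L^2(q)$, with norm $O(1)$. So $w\mapsto U_1wU_2^\top$ is nonnegative on $L^2(q\otimes q)$. Pairing the equation with $w$ gives $a|w|_2\le|f|_2$.

Write $U_1=I+Z$, so that $\|Zy\|_\infty\lesssim\|y\|_q$. Then every row of $Zw$ has $L^2(q)$-norm $O(|w|_2)$. The $i$-th row of the equation, read as a vector, is
$$b_i\circ w_i+\gamma U_2w_i=f_i-\gamma U_2(Zw)_i .$$
Pairing it with $w_i$ gives $a\|w_i\|_q\lesssim|f|_{\rm row}$.

Under the extra assumptions, the $(i,j)$ entry of the equation is
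$$(b_{ij}+\gamma)w_{ij}=f_{ij}-\gamma\big(Zw+wZ^\top+ZwZ^\top\big)_{ij}.$$
The last term is $O(|w|_{\rm row})$, which proves the second claim. ∎

**Proposition 5.9.** *Along every path satisfying (9), $\|\dot X_\tau\|_1\lesssim1$.*

*Proof.* We have $N_0-N=a^{-1}N_0\Delta x\Delta N$. So (12) can be written as
$$ax+\tfrac\tau aN_0\Delta x\Delta N=Y-\tau(G^{-1}-N_0).$$
Lemmas 5.4(a) and 5.8, together with (15), give $|x|_{\rm row}\lesssim1$. Then (12) gives $|N-\Delta^{-1}|_{\rm row}\lesssim1$.

By Lemma 5.1(c) and the definitions, $\dot H,\dot\pi,\dot S,\dot\Delta,\dot G$ and $\dot X_0$ are all $O(1)$ in $\ell_1$. Moreover,
$$|\dot c_{ij}|\le|\dot\Delta_{ii}|q_j+q_i|\dot\Delta_{jj}|+q_iq_j\|\dot\Delta\|_1,$$
and therefore
$$\sum_{i,j}|\dot c_{ij}|(1+|x_{ij}|)\le3\|\dot\Delta\|_1(1+|x|_{\rm row})\lesssim1. \tag{16}$$

Write $Y_{ij}=\psi(z_{ij})$, where $z_{ij}=(M-X)_{ij}/c_{ij}$ and $\psi(z)=z/\sqrt{z^2+a^2}$. The numbers $h_{ij}=\psi'(z_{ij})$ satisfy $0\le h_{ij}\le1/a$ and $|h_{ij}z_{ij}|\le1$. Differentiating (12) gives $\mathcal A(\dot X)=\mathcal F$, where, with entrywise division,
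$$\mathcal A(W)=\frac{(h+a)\circ W}{c}+\frac\tau aNWN,$$
$$\mathcal F=\frac{h\circ\dot M+a\dot X_0+(ax-h\circ z)\circ\dot c}{c}+\tau G^{-1}\dot GG^{-1}-\dot\tau(G^{-1}-N).$$

We claim that $\|\Delta\mathcal F\Delta\|_1\lesssim1$. For the first term, use (16). For the second, note that the absolute column sums of $\Delta G^{-1}$ are $O(1)$ by Lemma 5.4(a). The third contributes at most $|G^{-1}-N|_2\lesssim1$.

The operator $\mathcal A$ is self-adjoint and positive definite on symmetric matrices. Let $w$ solve $\mathcal A(\Delta w\Delta)=\operatorname{sign}\dot X$, with the sign taken entrywise. Lemma 5.8 with $N_1=N_2=N$ gives $\|w\|_\infty\lesssim1$. Therefore
$$\|\dot X\|_1=\langle\mathcal A(\Delta w\Delta),\dot X\rangle=\langle w,\Delta\mathcal F\Delta\rangle\lesssim1. \qquad∎$$

### 5.5 Proof of the Guarantees for the Solution Operator

*Proof of Theorem 4.1.* If $\operatorname{opt}(M)=0$, then $R(M)=M$. Otherwise $s=\sigma(M)$ satisfies (9). By Lemma 5.2 and Proposition 5.9, the map $\tau\mapsto\sigma(X_\tau)$ is $K_1$-Lipschitz for some $K_1\lesssim1$. We fix $J=\lceil2K_1/\delta\rceil$.

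*Parts 2 and 3.* The function $\tau\mapsto\Phi(X_\tau)$ is nondecreasing. To see this, divide the objective in (4) by $\tau$ and add the optimality inequalities for two values of $\tau$.

If $\chi_j>0$, then $\sigma(X_{r_js})>\delta s$, so (B) fails at $r_js$. In that case (A) holds at $r_js$, and $j<J$. By (5), either $\tau^\star=\delta s$ or $\tau^\star\le r_js$ for such a $j$. By monotonicity, (A) holds at $\tau^\star$, and $\tau^\star<2s$.

Next, let $j$ be the first index with $r_js>\tau^\star$. Then $\chi_j<s$, which means $\sigma(X_{r_js})<2\delta s$. Since $r_js-\tau^\star\le2s/J$, we get $\sigma(X_{\tau^\star})\le3\delta s$. By Lemma 5.2 and the choice of $\delta$,
$$\|M-R(M)\|_1\le\Phi(X_{\tau^\star})+3\Lambda\delta s\le\beta+\frac{\varepsilon}{2k+2}\operatorname{opt}(M).$$
As $\sqrt{k^2+2k}\le k+1-\frac1{2k+2}$, this proves part 2. Using Lemma 5.7 in place of (A) proves part 3.

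*Part 1.* On a segment avoiding $P_{k,n}$, Lemma 5.2 and Proposition 5.9 show that $s$ and all $\chi_j$ are $O(1)$-Lipschitz. The same then holds for $\tau^\star$, for $X_{\tau^\star}$ and for $R$. Part 2 and (F3) complete the proof.

*Part 4.* The $p_i$ are values of linear programs. We have
$$H(M,s)=D^{1/2}\big(D^{-1/2}MD^{-1/2}-\theta I\big)_+D^{1/2},$$
and eigenvalues and positive parts of symmetric matrices can be computed in time polynomial in the number of required bits. In (3), only the scales $\xi/(4\Lambda)\le s\le\|M\|_1$ matter at accuracy $\xi$. So $\sigma$ and $R_0$ are computable in polynomial time.

If a sufficiently accurate estimate certifies that $\sigma(M)\le\xi/(k+2)$, then $M$ itself is within $\xi$ of $R(M)$. Otherwise we may assume that $\sigma(M)\ge\xi/(2k+4)$. Then $\Delta$, $G$, $X_\tau$ and their inverses have norm at most $2^{\rm poly}$; for $X_\tau$ this follows from (15). The $J+2$ strongly convex programs can thus be solved to polynomially many bits by the ellipsoid method (Grötschel et al., 1988). Each step is $2^{\rm poly}$-Lipschitz in its data, so polynomial working precision suffices. ∎

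### 5.6 Proof of the Lower Bound

*Proof of Theorem 4.2.* By padding inputs with zeros and compressing outputs to the leading block, we may assume that $n=k+1$. Let $\mathcal B=\{M\in P_n:\operatorname{tr}M=1\}$.

Suppose first that $F(M)=0$ for some $M\in\mathcal B$. The error is then $\|M\|_1\ge1$. If $M$ is singular, $\operatorname{opt}^+(M)=0$ and we are done. Otherwise, let $t=(M^{-1})_{ii}$ be the largest diagonal entry of $M^{-1}$. The matrix $M-e_ie_i^\top/t$ is singular and positive semidefinite, so $\operatorname{opt}^+(M)\le1/t$. On the other hand,
$$k+1=\langle M,M^{-1}\rangle\le t\|M\|_1,$$
which gives the claim.

Suppose now that $F$ has no zero on $\mathcal B$. Since $F(M)$ is singular, the matrix $\lambda_1(F(M))I-F(M)$ is nonzero and positive semidefinite. Dividing it by its trace defines a continuous self-map of $\mathcal B$, which has a fixed point $M$ by Brouwer's theorem. This $M$ has rank at most $k$, so $\operatorname{opt}^+(M)=0$ and $\lambda_1(M)\ge1/k$. Its top unit eigenvector $u$ lies in $\ker F(M)$. Hence
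$$\|M-F(M)\|_1\ge u^\top(M-F(M))u\ge1/k. \qquad∎$$

*Proof of Corollary 4.3.* The claims about ratios follow from Theorems 4.1 and 4.2, since $\operatorname{opt}\le\operatorname{opt}^+$. A $K$-Lipschitz retraction has error at most $(1+K)\operatorname{opt}(M)$, so Theorem 4.2 forces $K\ge k$. ∎

### 5.7 Proof of the Network Approximation

*Proof of Theorem 4.4.* Let $d=n(n+1)/2$ and $\gamma=2^{-b}$. For $j=0,\dots,2d$, add $j\gamma/(2d+1)$ to each of the $d$ inputs and round down to $\gamma\mathbb Z$. Using steep ramps, a ReLU network of size linear in $b$ extracts the binary digits of such a rounded number. It is exact unless the shifted input lies within $\gamma/(8d)$ of $\gamma\mathbb Z$. Each coordinate spoils at most one shift, so at least $d+1$ shifts are digitized correctly.

For a correct shift, adding $n\gamma I$ gives a rational matrix in $P_n$ within $2n^2\gamma$ of $M$. We apply to it a Boolean circuit for the algorithm of Theorem 4.1 with accuracy $\gamma$, simulating each gate by ReLU units. The output is within $(2Kn^2+1)\gamma$ of $R(M)$.

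Let $f(M)$ be the entrywise median of the $2d+1$ outputs, computed by a sorting network. A majority of the outputs is accurate, so
$$\|f(M)-R(M)\|_1\le n^2(2Kn^2+1)\gamma .$$
The readout $\Pi$ fixes $P_{k,n}$. It is $2n^{3/2}$-Lipschitz in $\ell_1$, because eigenvalues and positive parts are $1$-Lipschitz in the Frobenius norm. So it suffices to take $b$ proportional to $\log(Kn/\xi)$. ∎

## 6 Discussion

A single stable function of polynomial size can perform robust PCA on all covariance matrices. Continuity alone forces a loss of $k+1$ in the worst case. A dimension-free Lipschitz constant and efficient evaluation add essentially nothing to this loss, and it drops to $1+\varepsilon$ when the rank is well determined.

These results concern existence and complexity. The exponent $C$ is large and has not been optimized, we report no experiments, and we do not show that gradient descent finds the network of Theorem 4.4. The remainder $M-R(M)$ is controlled in $\ell_1$, but it need not be exactly sparse or positive semidefinite.

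Three questions remain open: the exact ratio relative to $\operatorname{opt}$ within $[k+1,k+2]$, the optimal power of $k$ in the Lipschitz constant, and the analogue of Theorem 4.1 for rectangular matrices.
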